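# Jacobian Product Complexity of the Relaxed Null-Space Condition in Generalized Trust Region SQP Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized trust region SQP (GTRSQP) algorithm of Z. Wang lets the tangential step leave the null-space of the linearized constraints, so that iterative linear solvers can be used. We determine what this relaxation achieves. We consider smooth nonconvex objectives and linear constraints whose Jacobian has condition number at most $\kappa$ and is accessible only through products. Arithmetic is exact, the dimension is unrestricted, and the constants of the algorithm are fixed.

Suppose the constraint model is exact and the objective is differentiated only at the iterates. Then every implementation, even a randomized one with unlimited memory, needs $\Omega(\kappa\epsilon^{-4})$ products in the worst case to reach accuracy $\epsilon$. This order is attained when $\log\kappa\le\epsilon^{-2}$. If rejected trial points may also be used for differentiation, the lower bound loses one logarithmic factor.

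The same algorithm needs only $O(\kappa\epsilon^{-2}\log(\kappa/\epsilon))$ products if the linear constraints are deliberately given a curved model. We also obtain matching bounds, for $\kappa\le1/\epsilon$, when a small floor is placed on the feasibility requirement.

# Chapter 1. Introduction

This paper concerns the linear algebra cost of solving

$$\min f(x)\quad\text{s.t.}\quad c(x)=Jx-b=0, \tag{1.1}$$

where $f:\mathbb R^N\to\mathbb R$ is smooth and $J\in\mathbb R^{M\times N}$, $M<N$, has singular values in $[1,\kappa]$. When the constraint is a discretized state equation, $J$ is often available only through the products $Jv$ and $J^Tw$. The number of such products is then a natural measure of work.

The trust region SQP method of Dennis, El-Alem and Maciel [4] writes its trial step as $s=s^{\rm n}+s^{\rm t}$ and demands $Js^{\rm t}=0$. An iterative solver generally cannot deliver this. Wang [15] generalizes the method in two ways. The constraints may be replaced by a model that is not a Taylor approximation, and the null-space condition is relaxed. For the linearized constraints, the relaxed condition reads

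$$\|c(x_k)+Js\|^2\le\tfrac12\big(\|c(x_k)\|^2+\|c(x_k)+Js^{\rm n}\|^2\big). \tag{1.2}$$

Wang gives a global convergence analysis and proposes (1.2) for use with iterative solvers. We ask whether this analysis can be strengthened to a competitive bound on the work of those solvers. The benchmark is the inexact projected gradient method, which needs about $\kappa\epsilon^{-2}\log(1/\epsilon)$ products to reach accuracy $\epsilon$ [9].

Under the normalization of Section 3.2, with fixed algorithmic constants and in exact arithmetic, we prove the following.

1. **Exact constraint models.** Every implementation that differentiates $f$ only at its iterates needs $\Omega(\kappa\epsilon^{-4})$ products on some high-dimensional problem (Theorem 4.4.1). This holds however large a finite budget of function values it is given. If it also differentiates $f$ at rejected trial points, the bound is $\Omega(\kappa\epsilon^{-4}/\log(1/\epsilon))$. One implementation needs only $O(\kappa\epsilon^{-4}+\kappa\epsilon^{-2}\log\kappa)$ products (Theorem 5.3.1).

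2. **A floor on feasibility.** Suppose (1.2) is waived once the residual is below $\tau\le\epsilon^2/500$, and the residual is only required to stay below $\tau$. For $3\le\kappa\le1/\epsilon$ and derivatives at the iterates, the best possible worst-case cost is
$$\Theta\big(\kappa\epsilon^{-2}\min\{\epsilon^{-2},\log(1/\tau)\}\big).$$

3. **Curved constraint models.** With a suitable quadratic model of the linear constraints, Wang's unmodified algorithm needs only $O(\kappa\epsilon^{-2}\log(\kappa/\epsilon))$ products (Theorem 5.3.1).

Thus, of Wang's two generalizations, it is the freedom in the model that makes iterative solvers efficient in the worst case. The exact model is worse than an inexact one by a factor of almost $\epsilon^{-2}$.

The reason is that (1.2) forces $\|c(x_k)\|$ to decay geometrically, whether or not the objective is close to stationary. Iteration $k$ must therefore resolve the null-space to a number of digits proportional to $k$, and there can be $\epsilon^{-2}$ iterations. The main work is to show that these costs add up. All iterations involve the same matrix, so a method might hope to recycle Krylov spaces or to assemble a coarse model once and for all. Theorem 4.3.2 rules this out.

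Chapter 2 discusses related results. Chapter 3 states the algorithm and proves the geometric decay. The lower bound is proved in Chapter 4 and the upper bounds in Chapter 5.

# Chapter 2. Existing Work

Inexact linear solves in trust region SQP methods are analyzed by Heinkenschloss and Vicente [8] and by Heinkenschloss and Ridzal [7]. Their tolerances for the tangential step involve the trust region radius and the predicted reduction, whereas (1.2) involves only constraint residuals. Byrd, Curtis and Nocedal [1] treat line search methods, and Grundvig and Heinkenschloss [6] allow models of tunable accuracy. O'Neill and Tang [11] bound the number of iterations of an inexact stochastic SQP method. We know of no earlier lower bound on the number of products imposed by (1.2).

Without constraints, Carmon, Duchi, Hinder and Sidford [2] show that randomized methods need $\Omega(\epsilon^{-2})$ derivative evaluations. Our objective is a variant of their chain function. Hiding it by a random rotation, and adding a quadratic to control distant queries, are also their ideas.

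For (1.1), Sun and Hong [14] prove a lower bound of order $\kappa\epsilon^{-2}$ for a class of first order methods. Liu, Lin and Xu [9] extend it to composite problems under a linear span assumption. They also point out that inexact projections attain this order for (1.1) up to a logarithm. A bound of order $\kappa\epsilon^{-4}$ therefore cannot come from the problem class alone. It has to use the restriction that (1.2) places on the iterates.

A single linear system needs $\Omega(\kappa\log(1/\delta))$ products for relative accuracy $\delta$. Deterministic bounds of this type go back to Nemirovski and Yudin [10]. The randomized bound is due to Dereziński, Epperly and Meyer [5], who build on the reduction to block Krylov methods of Chewi et al. [3]; see also Shamir [13]. Lemma 4.3.1 below is a simulation argument of the same kind, with one rotation for each block of variables.

Bounds for one system cannot simply be summed over a run, because the matrix is shared and the method chooses its own right hand sides. Theorem 4.3.2 shows that the cost of a solve is nevertheless incurred $\Omega(\epsilon^{-2})$ times, at arbitrary and varying accuracies, with no linear span assumption.

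# Chapter 3. The GTRSQP Algorithm for Linear Constraints

All norms are Euclidean. We write $\Pi$ for the orthogonal projector onto the null-space of $J$ and use the criticality measure $\chi(x)=\|\Pi\nabla f(x)\|$, which corresponds to [15, (3.8), (3.9)].

## 3.1 Formulation of the Algorithm

We recall [15, Algorithm 3.2.1], writing the models as functions of the step. Iteration $k$ uses a model $m_k^l$ of the Lagrangian $f+\lambda_k^Tc$, a model $m_k^c$ of the constraints, and a prolongation $P_k$. A trial step for the radius $\Delta$ is $s=P_k\hat s$, where $\hat s=\hat s^{\rm n}+\hat s^{\rm t}$.

Let $\alpha\in(0,1)$ and let $c_i^{\rm n},c_i^{\rm t}$ be positive constants. The quasi-normal step satisfies $\|P_k\hat s^{\rm n}\|\le\alpha\Delta$, $\|\hat s^{\rm n}\|\le c_3^{\rm n}\|m_k^c(0)\|$, and

$$V:=\|m_k^c(0)\|^2-\|m_k^c(\hat s^{\rm n})\|^2\ge c_1^{\rm n}\|m_k^c(0)\|\min\{c_2^{\rm n}\|m_k^c(0)\|,\alpha\Delta\}. \tag{3.1}$$

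The tangential step is chosen so that $\|s\|\le\Delta$ and

$$m_k^l(\hat s^{\rm n})-m_k^l(\hat s)\ge c_1^{\rm t}\chi_k^M\min\{c_2^{\rm t}\chi_k^M,(1-\alpha)\Delta\}, \tag{3.2}$$

where $\chi_k^M$ is the criticality measure of the model at $\hat s^{\rm n}$. The relaxed null-space condition [15, (3.11), (3.12)] is

$$\|m_k^c(\hat s)\|^2\le\|m_k^c(0)\|^2-V/2,\qquad\text{and }\ m_k^c(\hat s)=0\ \text{ if }\ m_k^c(\hat s^{\rm n})=0. \tag{3.3}$$

The merit function is $L(x,\lambda;\rho)=f(x)+\lambda^Tc(x)+\frac\rho2\|c(x)\|^2$. With model multipliers $\hat\lambda_k$, put

$$X=m_k^l(\hat s)-m_k^l(0)+(\hat\lambda_{k+1}-\hat\lambda_k)^Tm_k^c(\hat s),$$

$$Pred(\rho)=-X+\tfrac\rho2\big(\|m_k^c(0)\|^2-\|m_k^c(\hat s)\|^2\big),$$

$$Ared(\rho)=L(x_k,\lambda_k;\rho)-L(x_k+s,\lambda_{k+1};\rho).$$

**Algorithm 3.1.1** Let $\eta_1,\alpha_1\in(0,1)$, $\beta>0$, $0<\Delta_{\min}\le\Delta_{\max}$ and $\rho_{-1}=1$. For $k=0,1,\dots$:

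1. Test for termination, which is permitted only if $\chi(x_k)+\|c(x_k)\|<\epsilon$.
2. Generate the models, and start from a radius $\Delta\in[\Delta_{\min},\Delta_{\max}]$.
3. Compute a trial step and new multipliers.
4. If $Pred(\rho_{k-1})\ge\rho_{k-1}V/8$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=\beta+8X/V$.
5. If $Ared(\rho_k)/Pred(\rho_k)\ge\eta_1$, set $x_{k+1}=x_k+s$. Otherwise set $\Delta=\alpha_1\|s\|$ and return to step 3.

Wang prescribes a particular starting radius in step 2. Our results hold for any choice.

We also consider the *algorithm with floor* $\tau\ge0$. In iterations with $\|c(x_k)\|<\tau$, it replaces (3.3) by $\|c(x_k+s)\|<\tau$ and keeps the penalty parameter unchanged. The case $\tau=0$ is Wang's algorithm, and we set $\log(1/0)=\infty$.

## 3.2 Assumptions on the Problem and Models

Let $\kappa\ge3$. The problems are normalized as follows.

**A1.** The function $f$ is twice continuously differentiable, $\|\nabla^2f\|\le1$ on $\mathbb R^N$, and $f(x_0)-\inf_{\mathbb R^N} f\le1$.

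**A2.** The $M$ singular values of $J$ lie in $[1,\kappa]$, and $\|c(x_0)\|=1$.

The starting point is infeasible because (3.3) provides no relaxation at a feasible one.

For the lower bound we assume that there are constants $\gamma_c,\kappa_m>0$ such that the following hold for all $k$ and all trial steps.

**M1.** $\|c(x_k)\|^2-\|c(x_k+s)\|^2=\|m_k^c(0)\|^2-\|m_k^c(\hat s)\|^2$.

**M2.** $\|c(x_k)\|\le\gamma_c\|m_k^c(0)\|$.

**M3.** $|Ared(\rho_k)-Pred(\rho_k)|\le\kappa_m\|s\|^2$.

These assumptions hold for the SQP specialization in [15, Section 3.3]. There $P_k=I$, $\hat\lambda_k=\lambda_k$, and the constraint model $c(x_k)+Js$ is exact. The Hessian in its quadratic model $m_k^l$ may be replaced by any uniformly bounded approximation.

**Remark 3.2.1** The assumptions also cover coarse affine models $m_k^c(\hat s)=m_0+A\hat s$ that satisfy M2 and the hypotheses of [15, Lemma 3.4.1], provided those hypotheses are imposed for every radius and every step in the trust region. Indeed, conditions AM8–AM10 of [15] bound the absolute values of

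$$\|JP_k\hat s\|^2-\|A\hat s\|^2,\qquad c(x_k)^TJP_k\hat s-m_0^TA\hat s,\qquad \big(P_k^T(\nabla f(x_k)+J^T\lambda_k)-\nabla m_k^l(0)\big)^T\hat s$$

by multiples of $\Delta^\gamma\|\hat s\|^2$, $\Delta^\gamma\|\hat s\|$ and $\Delta^\gamma\|\hat s\|$, with $\gamma>0$. Replacing $(\hat s,\Delta)$ by $(t\hat s,t\Delta)$ and letting $t\to0$ shows that all three vanish. The first two identities give M1. The multiplier terms in $Ared-Pred$ cancel by AM7 and the multiplier relation assumed in that lemma. The third identity, together with the bounds AM2 and AM3, then gives M3.

## 3.3 Matrix-Free Implementations

A *matrix-free method* is given $N,M,b,x_0,\kappa,\epsilon$. It obtains all other information about the problem through three kinds of calls:

- A *value call* at $x$ returns $f(x)$.
- A *derivative call* at $x$ returns $f(x)$ and all derivatives of $f$ that exist at $x$.
- A *product* returns $Jv$ or $J^Tw$ for a vector of the method's choice.

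Each call may be any measurable function of the earlier answers and of a random seed. Memory and all other computations are free.

An *implementation* is a matrix-free method that carries out Algorithm 3.1.1, possibly with a floor. It makes a value call at each trial point $x_k+s$, and it may make further value calls and products anywhere. It is of *type I* if its derivative calls in iteration $k$ are made at $x_k$. It is of *type II* if they may also be made at the trial points of that iteration, for example to compute $\lambda_{k+1}$.

## 3.4 Behavior of the Constraint Residual

The first lemma is essentially [15, Lemma 3.4.4].

**Lemma 3.4.1** *If (3.3) holds, $V>0$ and $\rho_{k-1}>0$, then step 4 gives $\rho_k\ge\rho_{k-1}$ and $Pred(\rho_k)\ge\rho_kV/8$.*

**Proof:** There is nothing to prove if the test in step 4 is passed. By (3.3), $Pred(\rho)\ge-X+\rho V/4$ for all $\rho>0$. If the test fails, then $8X/V>\rho_{k-1}$. Hence $\rho_k>\rho_{k-1}$ and $X\le\rho_kV/8$, and the bound on $Pred(\rho_k)$ follows. □

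The next lemma shows that an implementation cannot slow the decay of the residual, even by provoking rejections.

**Lemma 3.4.2** *Let A2 and M1–M3 hold. There is $\theta\in(0,1)$, depending only on $\alpha,c_1^{\rm n},c_2^{\rm n},\eta_1,\alpha_1,\Delta_{\min},\gamma_c,\kappa_m$, such that in the algorithm with floor $\tau$ the iterate $x_k$ and all trial points of iteration $k$ satisfy*

$$\|c(x)\|\le\max\{\theta^k,\tau\}.$$

**Proof:** Once an iterate has residual below $\tau$, so do all later iterates and trial points. It therefore suffices to consider the iterations before this happens.

Put $h=\|c(x_k)\|$ and $\sigma=\min\{1,\,c_1^{\rm n}c_2^{\rm n}/\gamma_c^2,\,c_1^{\rm n}\alpha/\gamma_c\}$. From (3.1), (3.3), M1 and M2 we obtain

$$V\ge\sigma h\min\{h,\Delta\},\qquad\|c(x_k+s)\|^2\le h^2-V/2. \tag{3.4}$$

In particular no trial step increases the residual, and $h\le1$. If $h=0$, the residual stays zero.

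Let $h>0$. Then $V>0$ in this and all earlier iterations, so Lemma 3.4.1 gives $\rho_k\ge1$ and $Pred(\rho_k)\ge V/8$. If $s$ is rejected, M3 yields

$$\kappa_m\|s\|^2>(1-\eta_1)Pred(\rho_k)\ge\tfrac18(1-\eta_1)\sigma h\min\{h,\|s\|\}.$$

Thus $\|s\|\ge\omega h$ with $\omega=\min\{1,(1-\eta_1)\sigma/(8\kappa_m)\}$.

Every radius used in iteration $k$ is therefore at least $\omega'h$, where $\omega'=\min\{\Delta_{\min},\alpha_1\omega\}<1$. By (3.4), every trial point satisfies $\|c(x_k+s)\|\le\theta h$ with $\theta=(1-\sigma\omega'/2)^{1/2}$. Induction on $k$ completes the proof. □

# Chapter 4. A Lower Bound for the Number of Jacobian Products

We construct a discrete optimal control problem. Its objective discloses new control directions one at a time. Its state equation passes each direction through a long sequence of unknown rotations, and one product advances a direction by only one stage.

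## 4.1 The Objective Function

Fix smooth, nonnegative, nondecreasing functions $\Psi,\Phi$ on $\mathbb R$ whose derivatives have compact support, such that

$$\Psi=0\text{ on }(-\infty,\tfrac12],\qquad\Psi=1\text{ on }[1,\infty),\qquad\Phi'\ge1\text{ on }[-1,1].$$

For integers $n>T\ge2$ and $v\in\mathbb R^n$, set $v_0=1$. Following [2], define

$$F(v)=\sum_{i=1}^T\big[\Psi(-v_{i-1})\Phi(-v_i)-\Psi(v_{i-1})\Phi(v_i)\big]. \tag{4.1}$$

Each variable occurs in at most two terms, and the Hessian is tridiagonal. Hence there is an absolute constant $C_1\ge1$ with

$$|F|\le C_1T,\qquad\|\nabla F\|\le C_1\sqrt T,\qquad\|\nabla^2F\|\le C_1.$$

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,1]$, $\zeta=0$ on $[2,\infty)$ and $|\zeta'|\le2$. Put

$$R=4C_1\sqrt T,\qquad\varphi(v)=\zeta(\|v\|/R)F(v)+\tfrac14\|v\|^2.$$

Finally, let

$$\pi(v)=\begin{cases}1+\max\{i:\ 0\le i<T,\ |v_i|\ge\frac12\}&\text{if }\|v\|\le2R,\\ 0&\text{otherwise.}\end{cases}$$

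**Lemma 4.1.1** *There is an absolute constant $C_0\ge6$ for which the following hold.*

*i. $\|\nabla^2\varphi\|\le C_0$ and $\varphi(0)-\inf\varphi\le C_0T$.*

*ii. If $|v_T|<1$ or $\|v\|\ge R$, then $\|\nabla\varphi(v)\|\ge\frac12$.*

*iii. Near any point $v$, the function $\varphi$ is unchanged if (4.1) is truncated after $\pi(v)$ terms.*

**Proof:** i. The gradient and Hessian of $\zeta(\|v\|/R)$ have norms $O(R^{-1})$ and $O(R^{-2})$. The product rule gives $\|\nabla^2\varphi\|=O(1+\sqrt T/R+T/R^2)=O(1)$. Moreover, $\varphi(0)-\inf\varphi\le2C_1T$.

ii. If $\|v\|\ge R$, then

$$\|\nabla\varphi(v)\|\ge R/2-C_1\sqrt T-2C_1T/R=(C_1-\tfrac12)\sqrt T\ge\tfrac12.$$

Otherwise let $j\le T$ be the first index with $|v_j|<1$. Then $|v_{j-1}|\ge1$, so term $j$ of (4.1) contributes at most $-1$ to $\partial_jF(v)$. Term $j+1$, if present, contributes $-\Psi'(-v_j)\Phi(-v_{j+1})-\Psi'(v_j)\Phi(v_{j+1})\le0$. Hence $\partial_j\varphi(v)\le-1+v_j/2\le-\frac12$.

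iii. If $\|v\|>2R$, the factor $\zeta$ vanishes near $v$. Otherwise each term with $i>\pi(v)$ has $|v_{i-1}|<\frac12$ and vanishes near $v$. □

## 4.2 The State Equation

Let $Q\in\mathbb N$ be an arbitrary budget of calls, and let $\epsilon\le1/(6C_0)$. Set

$$a=3C_0\epsilon,\qquad T=\lfloor a^{-2}\rfloor,\qquad D=Q+\lceil\kappa\rceil,\qquad n=\lceil1280\,R^2TQ(D+1)\rceil,$$

$$q=\frac{\kappa-1}{\kappa+1},\qquad q_1=\sqrt{1-q^2},\qquad q_j=q\ \ (j\ge2),\qquad\mu_j=q_1q^{j-1}.$$

Since $\kappa\ge3$, we have $q\ge\frac12$ and $e^{-3/\kappa}\le q\le e^{-2/\kappa}$. Also $\sum_{j\ge1}\mu_j^2=1$.

The variables are a control $u=y_0\in\mathbb R^n$ and states $z\in\mathbb R$, $y_1,\dots,y_D\in\mathbb R^n$. Let $O_0,\dots,O_D$ be independent, uniformly distributed orthogonal $n\times n$ matrices. The problem is

$$\begin{aligned}\min\quad&f(x)=\frac{a^2}{C_0}\,\varphi(O_0^Tu/a),\\ \text{s.t.}\quad&z=0,\qquad\frac{y_j-q_jO_jO_{j-1}^Ty_{j-1}}{1-q}=0,\quad j=1,\dots,D.\end{aligned} \tag{4.2}$$

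The starting point has $z=1$ and all other components zero. The dimension is polynomial in $Q$, $\kappa$ and $1/\epsilon$.

We say that $y_j$, and the $j$th block of a vector in the constraint space, belong to *level* $j$. For a block $v$ at level $j$, we call $\bar v=O_j^Tv$ its *hidden coordinates*. In these coordinates, the level $j$ blocks of $Jx$ and $J^Tw$ are

$$\frac{\bar y_j-q_j\bar y_{j-1}}{1-q}\quad(1\le j\le D),\qquad\frac{\bar w_j-q_{j+1}\bar w_{j+1}}{1-q}\quad(0\le j\le D), \tag{4.3}$$

where $\bar w_0=\bar w_{D+1}=0$.

**Lemma 4.2.1** *Problem (4.2) satisfies A1 and A2. Moreover, the following hold.*

*i. If $|\bar u_T|<a$ or $\|u\|\ge aR$, then $\chi(x)>\epsilon$.*

*ii. For every $x$, $\ \sum_{j=1}^D\|\bar y_j-\mu_j\bar u\|^2\le2\|c(x)\|^2$.*

**Proof:** Assumption A1 follows from Lemma 4.1.1 i and $a^2T\le1$. Clearly $\|c(x_0)\|=1$, and the constraint $z=0$ contributes the singular value 1.

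In hidden coordinates, the remaining part of $(1-q)^2JJ^T$ is the Kronecker product of a tridiagonal matrix with $I_n$. That matrix has diagonal entries $1+q_j^2$ and off-diagonal entries $-q$. Since $q\ge\frac12$, we have $1+q_1^2+q\le(1+q)^2$. Gershgorin's theorem therefore places its eigenvalues in $[(1-q)^2,(1+q)^2]$. As $(1+q)/(1-q)=\kappa$, A2 holds.

The feasible set equals the null-space of $J$, and is given by $z=0$ and $\bar y_j=\mu_j\bar u$. Since $f$ depends only on $u$,

$$\chi(x)=\frac{\|\nabla_uf(x)\|}{(1+\sum_{j\le D}\mu_j^2)^{1/2}}\ge\frac{3\epsilon}{\sqrt2}\|\nabla\varphi(\bar u/a)\|.$$

Part i now follows from Lemma 4.1.1 ii.

The linear map $x\mapsto(\bar y_j-\mu_j\bar u)_{j=1}^D$ has norm at most $\sqrt2$ and vanishes on the feasible set. By A2, the distance from $x$ to this set is at most $\|c(x)\|$. This proves ii. □

## 4.3 Information Available to a Matrix-Free Method

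We strengthen the derivative call for (4.2). It now returns $f(x)$, the number $\pi=\pi(\bar u/a)$, and the level 0 blocks $O_0e_1,\dots,O_0e_\pi$. By Lemma 4.1.1 iii these data determine all derivatives of $f$ at $x$. It therefore suffices to treat methods that use the stronger call.

Let $E_p=\operatorname{span}\{e_1,\dots,e_p\}\subset\mathbb R^n$, with $E_0=\{0\}$.

**Lemma 4.3.1** *Run a matrix-free method on (4.2) for at most $Q$ calls. With probability at least $9/10$ there is a subspace $G\subset\mathbb R^n$ with the following properties.*

*i. In hidden coordinates, each block submitted at level $j$ lies in the sum of $G$ and the span of the blocks submitted or returned at level $j$ in earlier calls.*

*ii. If $0\le p<i\le T$ and $v\in G+E_p$, then $|v_i|\le\|v\|/(8R)$.*

**Proof:** Fix the seed of the method. A call can be answered in three stages. First, the submitted blocks are multiplied by the matrices $O_j^T$, one at a time. Next, the answer is computed in hidden coordinates, which does not involve the $O_j$. Last, the blocks of the answer are multiplied by the $O_j$.

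Record the pair $(\bar v,O_j\bar v)$ at each multiplication. Let $\mathcal K_j$ be the span of the vectors $\bar v$ recorded so far at level $j$. Its dimension is at most $2Q+T<n$.

Conditionally on the record, the $O_j$ are independent, and each is uniform among the orthogonal matrices consistent with its recorded pairs. This follows by induction. The argument of the next multiplication is determined by the record. Conditioning a uniform isometry from $\mathcal K_j^\perp$ to $(O_j\mathcal K_j)^\perp$ on one image or preimage leaves a uniform isometry between the remaining complements.

Consider a submitted block $v$ at level $j$, and let $v'$ be its component orthogonal to $O_j\mathcal K_j$. Then

$$\bar v\in\mathcal K_j+\|v'\|\,\omega,$$

where $\omega$ is conditionally uniform on the unit sphere of $\mathcal K_j^\perp$. If $v'=0$, draw such an $\omega$ independently.

Using fresh auxiliary randomness, draw a standard Gaussian vector $g'$ in $\mathcal K_j$, and a number $r$ distributed as the norm of a standard Gaussian vector in $\mathcal K_j^\perp$. Put $g=g'+r\omega$. Conditionally on the earlier record and the earlier auxiliary draws, $g$ is standard Gaussian in $\mathbb R^n$. Almost surely, $\bar v\in\mathcal K_j+\operatorname{span}\{g\}$.

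This procedure produces at most $m=Q(D+1)$ vectors $g$. Pad the list to length $m$ with fresh Gaussian vectors, and let $G$ be its span. Property i holds by construction.

The $m$ vectors are independent standard Gaussians. Hence the orthogonal projector $\Pi_G$ onto $G$ satisfies

$$\mathbb E\sum_{i=1}^T\|\Pi_Ge_i\|^2=\frac{Tm}n\le\frac1{1280R^2}.$$

By Markov's inequality, the sum is at most $1/(128R^2)$ with probability at least $9/10$. On this event every $g\in G$ satisfies $\sum_{i\le T}g_i^2\le\|g\|^2/(128R^2)$. In particular $\|g\|^2\le2\sum_{i>T}g_i^2$, and so

$$\sum_{i\le T}g_i^2\le\frac1{64R^2}\sum_{i>T}g_i^2.$$

Adding an element of $E_p$ to $g$ changes no coordinate with index above $p$. This proves ii. □

The next result applies to every matrix-free method, whether or not it is of SQP type.

**Theorem 4.3.2** *Run a matrix-free method on (4.2) for at most $Q$ calls. With probability at least $9/10$ the following is true. If a value or derivative call is made at a point with $\chi\le\epsilon$, then the run contains $T$ derivative calls, at points $x^{(1)},\dots,x^{(T)}$ in this order, such that for $i=2,\dots,T$:*

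*i. The point $x^{(i)}$ has distance at least $\epsilon$ from $x_0$, and from the point of every value or derivative call up to and including the call at $x^{(i-1)}$.*

*ii. The number $\nu_i$ of products between the calls at $x^{(i-1)}$ and $x^{(i)}$ satisfies*

$$\|c(x^{(i)})\|\ge\epsilon\,e^{-3\nu_i/\kappa}.$$

**Proof:** We work on the event of Lemma 4.3.1 and use hidden coordinates throughout.

Say that index $i$ is *released* by the first derivative call with $\pi\ge i$. At any time, let $p_j$ be the number of released indices whose release has been followed by at least $j$ products. These indices are $1,\dots,p_j$. We have $p_0\ge p_1\ge\cdots$, and each $p_j$ is nondecreasing in time. We claim that

$$\text{all blocks submitted or returned so far at level }j\text{ lie in }G+E_{p_j}. \tag{4.4}$$

Suppose this holds before a call. By Lemma 4.3.1 i, the blocks submitted in the call satisfy (4.4) with the values of $p_j$ from before the call. It remains to check the answer.

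- A value call returns no block.
- A derivative call returns $e_1,\dots,e_\pi$ at level 0, and afterwards $p_0\ge\pi$.
- By (4.3), a product returns at level $j$ a combination of submitted blocks from levels $j-1,j,j+1$. This combination lies in $G+E_{p_{j-1}}$, where $p_{-1}:=p_0$. The new value of $p_j$ is the old value of $p_{j-1}$.

This proves (4.4).

Now consider a point submitted while $p_0=p<T$. If $\|u\|\le2aR$, then (4.4) and Lemma 4.3.1 ii give $|\bar u_i|\le a/4$ for $p<i\le T$. If $\|u\|>2aR$, then $\pi=0$. In both cases $\pi\le p+1$, and $\chi>\epsilon$ by Lemma 4.2.1 i.

Thus indices are released one at a time, and all $T$ are released before a point with $\chi\le\epsilon$ is submitted. Let $x^{(i)}$ be the point of the call that releases $i$.

Fix $i\ge2$, and let $u,y_j$ be the blocks of $x^{(i)}$. Since $\pi(\bar u/a)=i$, we have $\|u\|\le2aR$ and $|\bar u_{i-1}|\ge a/2$. For any $v\in G+E_{i-2}$, Lemma 4.3.1 ii gives

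$$\frac a2\le|v_{i-1}|+\|\bar u-v\|\le\frac{\|u\|+\|\bar u-v\|}{8R}+\|\bar u-v\|\le\frac a4+2\|\bar u-v\|.$$

Therefore

$$\|\bar u-v\|\ge a/8\qquad\text{for all }v\in G+E_{i-2}. \tag{4.5}$$

The controls of all points listed in part i lie in $G+E_{i-2}$. Since $a\ge16\epsilon$, part i follows.

When $x^{(i)}$ is submitted, $p_j\le i-2$ for all $j>\nu_i$. For these $j$ we may take $v=\bar y_j/\mu_j$ in (4.5). Lemma 4.2.1 ii then yields

$$2\|c(x^{(i)})\|^2\ge\frac{a^2}{64}\sum_{j=\nu_i+1}^D\mu_j^2=\frac{a^2}{64}\big(q^{2\nu_i}-q^{2D}\big)\ge\frac{a^2}{128}\,q^{2\nu_i}.$$

The last step uses $D-\nu_i\ge\kappa$ and $q^{2\kappa}\le e^{-4}$. Hence $\|c(x^{(i)})\|\ge aq^{\nu_i}/16\ge\epsilon e^{-3\nu_i/\kappa}$. □

## 4.4 Lower Bound Result

**Theorem 4.4.1** *Fix the constants of Algorithm 3.1.1 and of M2, M3. There are $C_{\rm low},\epsilon_0>0$, depending only on these constants, with the following property.*

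*Let $\kappa\ge3$, $0<\epsilon\le\epsilon_0$, $0\le\tau\le\epsilon^2$ and $Q\in\mathbb N$. Apply to (4.2) any implementation of type I with floor $\tau$ whose models satisfy M1–M3. With probability at least $9/10$, it either fails to terminate within $Q$ calls or uses at least*

$$C_{\rm low}\,\kappa\,\epsilon^{-2}\min\{\epsilon^{-2},\log(1/\tau)\} \tag{4.6}$$

*products. For Wang's algorithm, $\tau=0$, this is $C_{\rm low}\kappa\epsilon^{-4}$.*

*For implementations of type II the same holds with the first entry of the minimum replaced by $\epsilon^{-2}/\log(1/\epsilon)$.*

**Proof:** Suppose that the event of Theorem 4.3.2 occurs and that the run terminates within $Q$ calls. Since $\chi(x_0)>\epsilon$, the final iterate is an accepted trial point, and a value call was made there. Hence the points $x^{(1)},\dots,x^{(T)}$ exist.

We first find a bound $\ell$ on how many of their calls can belong to one iteration $k$. By Theorem 4.3.2 i the points are distinct, and all but the first one in iteration $k$ have distance at least $\epsilon$ from $x_k$. For type I we can thus take $\ell=1$.

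For type II, all but the first belong to distinct trials with radius at least $\epsilon$. The radius after $j$ rejections is at most $\alpha_1^j\Delta_{\max}$. For $\epsilon\le\Delta_{\max}$ we can thus take

$$\ell=2+\frac{\log(\Delta_{\max}/\epsilon)}{\log(1/\alpha_1)}.$$

In both cases, the call at $x^{(i)}$ belongs to an iteration $k\ge i/\ell-1$. By Lemma 3.4.2, every $i>T/2$ satisfies

$$\|c(x^{(i)})\|\le\tau':=\max\{\theta^{T/(2\ell)-1},\tau\}.$$

Recall that $T=\lfloor(3C_0\epsilon)^{-2}\rfloor$. For small $\epsilon_0$ we therefore have $\tau'\le\epsilon^2$. Theorem 4.3.2 ii gives

$$\nu_i\ge\frac\kappa3\log\frac\epsilon{\tau'}\ge\frac\kappa6\log\frac1{\tau'}\qquad(i>T/2).$$

There are at least $T/2$ such indices. The total number of products is thus at least

$$\frac{\kappa T}{12}\min\Big\{\Big(\frac T{2\ell}-1\Big)\log\frac1\theta,\ \log\frac1\tau\Big\}. \tag{4.7}$$

Inserting $T$ and the two values of $\ell$ proves both assertions. □

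**Remark 4.4.2** The bound does not depend on $Q$, and it counts only products made after the first derivative call. For any prescribed amount of preprocessing, such as the assembly of coarse matrices, there is therefore a dimension in which that preprocessing does not help.

For (4.2), the reduced gradient used as the criticality measure in [15, Section 4.3] has norm $\|\nabla_uf\|\ge\chi$. The theorem thus also holds for that stopping test.

If the constants in (3.1) are allowed to deteriorate with $\kappa$, as they do for a plain Cauchy step, then $\theta$ in (4.7) depends on $\kappa$. The order in $\epsilon$ is unchanged.

# Chapter 5. Upper Bounds for the Number of Jacobian Products

One step computation gives all our upper bounds. With the exact constraint model it matches (4.6). With a curved model it meets (3.3) at much lower cost.

## 5.1 Computation of the Steps

We use Chebyshev iteration [12]. The shifted Chebyshev polynomial of degree $m$ for $[1,\kappa^2]$, normalized to equal 1 at zero, is bounded in absolute value by $2e^{-2m/\kappa}$ on that interval. Squaring it gives, for each $\delta\in(0,\frac12]$, a polynomial $r_\delta$ of degree $O(\kappa\log(1/\delta))$ with $r_\delta(0)=1$ and $0\le r_\delta\le\delta$ on $[1,\kappa^2]$.

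Write $r_{1/2}(t)=1-tp(t)$, and define

$$\Pi_\delta=r_\delta(J^TJ),\qquad S=J^Tp(JJ^T).$$

Applying these matrices to a vector takes $O(\kappa\log(1/\delta))$ and $O(\kappa)$ products, respectively. The singular value decomposition of $J$ shows that

$$\begin{gathered}0\preceq\Pi_\delta\preceq I,\qquad\Pi\,\Pi_\delta=\Pi,\qquad\|J\Pi_\delta\|\le\kappa\delta,\\ \|S\|\le1,\qquad\Pi S=0,\qquad\tfrac12I\preceq JS\preceq I.\end{gathered} \tag{5.1}$$

Let $\xi=\min\{\frac12,\alpha\Delta_{\min}\}$, $g_k=\nabla f(x_k)$ and $h_k=\|c(x_k)\|$.

**Algorithm 5.1.1** Given $\tau\ge0$, iteration $k$ proceeds as follows.

1. Set $s_k^{\rm n}=-\xi Sc(x_k)$.
2. Set $\delta_k=\xi\max\{h_k,\tau\}/(28\kappa)$ and $w_k=\Pi_{\delta_k}(g_k+s_k^{\rm n})$.
3. Terminate if $\|w_k\|+h_k<\epsilon$.
4. Set $s_k^{\rm t}=-\min\{1,(1-\alpha)\Delta/\|w_k\|\}\,w_k$, with $s_k^{\rm t}=0$ if $w_k=0$. Set $s_k=s_k^{\rm n}+s_k^{\rm t}$.

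By (5.1), $\Pi w_k=\Pi g_k$. Hence $\chi(x_k)\le\|w_k\|$, and termination in step 3 is permitted.

## 5.2 Model Construction

We take $P_k=I$, $\lambda_k=\hat\lambda_k=0$, and

$$m_k^l(s)=f(x_k)+g_k^Ts+\tfrac12\|s\|^2.$$

By A1, $0\le m_k^l(s)-f(x_k+s)\le\|s\|^2$. Together with the *exact model* $m_k^c(s)=c(x_k)+Js$, this gives M1–M3 with $\gamma_c=\kappa_m=1$.

The *curved model* equals the exact model if $h_k\ge\tau$. If $h_k<\tau$, we compute the step first and then absorb the error of the linear solver into the model, in the manner of backward error analysis. Let $t_k$ be the component of $s_k^{\rm t}$ orthogonal to $s_k^{\rm n}$, and set

$$m_k^c(s)=c(x_k)+Js-\Big(\frac{t_k^Ts}{\|t_k\|^2}\Big)^2Js_k^{\rm t}. \tag{5.2}$$

We show below that $t_k\ne0$. This model has Jacobian $J$ both at $0$ and at $s_k^{\rm n}$, and

$$m_k^c(s_k)=m_k^c(s_k^{\rm n})=c(x_k)+Js_k^{\rm n}. \tag{5.3}$$

## 5.3 Upper Bound Result

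**Theorem 5.3.1** *There are $C_{\rm up},\epsilon_0>0$, depending only on $\alpha,\Delta_{\min},\beta,\eta_1$, with the following property. Let A1 and A2 hold, let $0<\epsilon\le\epsilon_0$, and take $c_1^{\rm n}=c_1^{\rm t}=\frac12$, $c_2^{\rm n}=\xi$, $c_3^{\rm n}=c_2^{\rm t}=1$.*

*i. Let $0\le\tau\le\epsilon^2/500$. With the exact model, Algorithm 5.1.1 is an implementation of type I with floor $\tau$. The number of products it uses is at most*

$$C_{\rm up}\,\kappa\epsilon^{-2}\big(\log\kappa+\min\{\epsilon^{-2},\log(1/\tau)\}\big).$$

*ii. Let $\tau=(1-\eta_1)\epsilon^2/500$. With the curved model, Algorithm 5.1.1 is an implementation of type I of Wang's algorithm, without a floor. Its models satisfy $\|m_k^c(s)-c(x_k+s)\|\le\|s\|^2$ for all $s$. The number of products it uses is at most*

$$C_{\rm up}\,\kappa\epsilon^{-2}\log(\kappa/\epsilon).$$

*In both cases every trial step is accepted, and at most $300\epsilon^{-2}$ steps are taken.*

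**Proof:** Let $K=\lceil300\epsilon^{-2}\rceil$. We take $\epsilon_0\le1$ so small that $K\tau\le1$, $(1+\beta)\tau\le2$ and $\epsilon\le(1-\alpha)\Delta_{\min}$. With $\Delta$ the starting radius of iteration $k$, define

$$d_k=\tfrac12\|w_k\|\min\{\|w_k\|,(1-\alpha)\Delta\}.$$

Then $d_k\ge\epsilon^2/8$ whenever $\|w_k\|\ge\epsilon/2$.

We show by induction that, in each nonterminal iteration $k<K$, the step is admissible, is accepted, and satisfies

$$h_{k+1}\le\max\{(1-\xi/4)h_k,\tau\},\qquad\max\{h_{k+1},\tau\}\ge\tfrac38\max\{h_k,\tau\}, \tag{5.4}$$

$$f(x_{k+1})\le m_k^l(s_k^{\rm n})-d_k. \tag{5.5}$$

*Consequences of the induction hypothesis.* Suppose these statements hold for all iterations before some $k\le K$. Then $h_j\le\max\{(1-\xi/4)^j,\tau\}\le1$ for $j\le k$, and

$$\sum_{j<k}\xi h_j\le4+K\tau/2\le4.5. \tag{5.6}$$

Put $B_j=(2(f(x_j)-\inf f))^{1/2}$. Assumption A1 implies $\|g_j\|\le B_j$. Since $\|s_j^{\rm n}\|\le\xi h_j$, (5.5) gives $B_{j+1}\le B_j+\xi h_j$. Hence $\|g_k\|\le\sqrt2+4.5<6$.

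*The two substeps.* Write $h=h_k$, $h^{\rm n}=\|c(x_k)+Js_k^{\rm n}\|$ and $h^+=\|c(x_k+s_k)\|$. By (5.1),

$$\|s_k^{\rm n}\|\le\xi h\le\alpha\Delta,\qquad(1-\xi)h\le h^{\rm n}\le(1-\xi/2)h,\qquad V\ge\xi h^2/2.$$

The quasi-normal step is therefore admissible, and $\|s_k\|\le\Delta$.

From $\Pi_\delta^2\preceq\Pi_\delta$ we get $(g_k+s_k^{\rm n})^Tw_k\ge\|w_k\|^2$. It follows that $m_k^l(s_k^{\rm n})-m_k^l(s_k)\ge d_k$. For either model, $\chi_k^M=\|\Pi g_k\|\le\|w_k\|$, so (3.2) holds. Inequality (5.5) follows once the step is accepted.

Using $\|g_k\|<6$, we also obtain

$$X\le7\xi h-d_k,\qquad\|Js_k^{\rm t}\|\le7\kappa\delta_k=\tfrac14\xi\max\{h,\tau\}. \tag{5.7}$$

*Case 1: $h\ge\tau$.* The model is exact, and $h>0$ by (5.4). Thus $h^{\rm n}>0$ and $V>0$.

By (5.7), $\|Js_k^{\rm t}\|\le\xi h/4\le(h-h^{\rm n})/2$. Therefore

$$\tfrac38h\le(1-\tfrac54\xi)h\le h^+\le\tfrac12(h+h^{\rm n})\le(1-\xi/4)h.$$

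This gives (5.4) and, by convexity of the square, (3.3). Lemma 3.4.1 and $f(x_k+s_k)\le m_k^l(s_k)$ yield $Ared\ge Pred>0$, so the step is accepted.

If the penalty parameter is increased, its new value is $\beta+8X/V\le\beta+112/h$.

*Case 2: $h<\tau$.* Here $h^+\le(1-\xi/2)h+\xi\tau/4<\tau$, which gives (5.4). Since the iteration is not terminal, $\|w_k\|\ge\epsilon/2$. Hence

$$-X\ge\epsilon^2/8-4\tau\ge0.117\,\epsilon^2.$$

As we verify below, the penalty parameter never changes in Case 2. The bound from Case 1 thus gives $\rho:=\rho_{k-1}\le1+\beta+112/\tau$, and so $\rho\tau^2/2\le57\tau$.

In part i, the inequality $h^+<\tau$ is the floor condition, and $\rho_k=\rho$ by definition. The step is accepted because

$$Ared\ge Pred\ge-X-\rho\tau^2/2\ge0.117\,\epsilon^2-57\tau>0.$$

In part ii, we have $\Pi t_k=\Pi s_k^{\rm t}$ because $\Pi s_k^{\rm n}=0$. By A2 and (5.7),

$$\|t_k\|\ge\|\Pi s_k^{\rm t}\|\ge\|s_k^{\rm t}\|-\|Js_k^{\rm t}\|\ge\epsilon/2-\tau/8\ge\epsilon/4.$$

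The model (5.2) is therefore well defined, and its quadratic term has norm at most $2\tau\epsilon^{-2}\|s\|^2\le\|s\|^2$. Condition (3.3) follows from (5.3).

Also $Pred(\rho)=-X+\rho V/2\ge\rho V/8$, so step 4 of Algorithm 3.1.1 keeps $\rho_k=\rho$. Finally, $Pred\ge0.117\,\epsilon^2$ and

$$Pred-Ared\le\rho(h^+)^2/2\le57\tau=0.114\,(1-\eta_1)\epsilon^2\le(1-\eta_1)Pred.$$

The step is accepted, and the induction is complete.

*Number of steps.* Suppose that $K$ steps are taken. We have $f(x_{k+1})-f(x_k)\le X$, so A1, (5.6) and (5.7) imply

$$\sum_{k<K}d_k\le1+7\cdot4.5<33.$$

Thus $\|w_k\|\ge\epsilon/2$ in at most $264\epsilon^{-2}$ of these iterations. By (5.4), $h_k\ge\epsilon/2$ in at most $1+(4/\xi)\log(2/\epsilon)$ of them. Every nonterminal iteration is of one of these two kinds. For small $\epsilon_0$ their total number is less than $K$, a contradiction.

*Number of products.* By (5.4), $\max\{h_k,\tau\}\ge\max\{(3/8)^k,\tau\}$. Iteration $k$ therefore uses

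$$O\big(\kappa\log(1/\delta_k)\big)=O\big(\kappa(\log\kappa+\min\{k,\log(1/\tau)\})\big)$$

products. Summation over $k<K$ gives both bounds. □

**Remark 5.3.2** The models in part ii agree with $f$ and $c$ to first order at $x_k$ and have uniformly bounded second derivatives. They satisfy conditions AM7–AM10 of [15] at every radius, and so they belong to Wang's framework. They escape Theorem 4.4.1 because they are not bound by M1.

# Chapter 6. Summary and Future Work

With an exact model of linear constraints, the relaxed null-space condition forces the residual to decay geometrically. We have shown that no matrix-free method can share the resulting work between iterations in the worst case.

For implementations of type I with the constants of Theorem 5.3.1, the optimal number of products is $\Theta(\kappa\epsilon^{-4})$ when $\log\kappa\le\epsilon^{-2}$. With a floor $\tau\le\epsilon^2/500$ and $\kappa\le1/\epsilon$, it is $\Theta(\kappa\epsilon^{-2}\min\{\epsilon^{-2},\log(1/\tau)\})$. A curved constraint model brings the cost down to $O(\kappa\epsilon^{-2}\log(\kappa/\epsilon))$ with no change to the algorithm.

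Three questions remain open. For implementations of type II, a factor $\log(1/\epsilon)$ separates our bounds when $\tau=0$. We do not know whether other nonlinear models can remove the logarithm in Theorem 5.3.1 ii. Finally, our lower bound needs a large dimension, as it must, since $M$ products determine $J$. The smallest dimension in which it holds is not known.
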